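# A Short Proof of the Query Limit for Online Multi-Analyst Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When several analysts pool a privacy budget, each should do at least as well as she would alone. Pujol, Sun, Fain and Machanavajjhala stated that this requirement, the sharing incentive, limits an online mechanism to $O((\alpha\epsilon/k)^{2/3})$ queries in the worst case. Here $k$ is the number of analysts, $\epsilon$ the budget and $\alpha$ the error threshold.

The statement is false as printed. It needs a larger data universe, and it needs the mechanism to serve a lone analyst well. With these hypotheses made explicit, we prove the limit for every $\alpha\ge\max(k,\sqrt\epsilon)$, with an explicit constant and for every choice of shares. The proof applies one elementary inequality once, and uses no earlier lower bound.

## 1 Introduction

Differential privacy [3] gives a data curator a finite budget to spend on queries. In the multi-analyst problem [8], each of $k$ analysts owns a share of this budget. A mechanism satisfies the **Sharing Incentive** if no analyst would gain by leaving with her share.

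Pujol et al. [7] study this problem when queries arrive one by one. Their main result is the **Sharing Incentive Query Limit** [7, Theorem 6]. Its idea, which we keep, is that an online mechanism must answer the first analyst without knowing what the others will ask. Generous answers may leave too little for them.

The argument in [7] treats two analysts and then $k$, compares three query sequences, and repeatedly invokes the geometric lower bound of Hardt and Talwar [5]. We know of no other argument for the limit. We replace it by an accounting rule: an answer with error below $a$ costs about $1/a$, and the costs of all answers add up to at most about $\epsilon$.

### 1.1 Contributions

- In Section 4 we give two counterexamples to the printed statement. It therefore cannot be proved verbatim, and our theorem is a corrected version.
- In Section 5 we prove the accounting rule and deduce the limit $\lceil 25(\alpha\epsilon/k)^{2/3}\rceil$. The same proof gives a limit for every mechanism, in terms of the fraction of a lone analyst's share that it wastes.
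- In Section 5.1 we show that this limit is tight up to a constant factor.

## 2 Background

**Data Representation.** A database is a histogram $x$ of nonnegative integers summing to $n$. Its number of cells is its dimension $|x|$. We measure error in raw counts, as the bound in [7] does. When $|x|\ge 2^d$, we label $2^d$ of the cells by the records $r\in\{0,1\}^d$. The $j$th *marginal* is the predicate counting query
$$c_j(x)=\sum_{r:\,r_j=1}x_r ,$$
and we write $c=(c_1,\dots,c_d)$.

**Differential Privacy.** Two databases are neighbors if one is obtained from the other by changing one record.

**Definition 1 (Differential Privacy [3]).** A mechanism $\mathcal M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]$ for all neighbors $x,x'$ and all measurable $S$.

**The Laplace Mechanism** [3] answers a counting query with budget $b$ by adding noise $\mathrm{Lap}(1/b)$. This noise has variance $2/b^2$, and its magnitude is below $\alpha$ with probability $1-e^{-\alpha b}$. Budgets add across queries. We use this mechanism only in examples.

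**Lower Bounds.** Hardt and Talwar [5] showed by packing that $d$ marginals require Euclidean error $\Omega(d^{3/2}/\epsilon)$. Steinke and Ullman [9, Appendix A] give another short lower bound proof for marginals. Both lose constant factors. We cannot afford such a loss, because we subtract the cost of $k-1$ analysts from $\epsilon$.

Our inequality is also a packing argument, and it borrows two known ideas. Averaging over databases to remove data dependence comes from reductions to oblivious mechanisms [2, 4]. Our sum over orthants is a form of the fact that an $\epsilon$-DP output raises the chance of guessing a record by a factor of at most $e^\epsilon$ (see [1]).

## 3 Problem Formulation

### 3.1 Setting

There are $k\ge2$ analysts with positive shares $s_1\le\dots\le s_k$ summing to $\epsilon$. A mechanism is told the shares and then receives a sequence $\mathcal Q$ of queries, each labeled by an analyst. It is *online* if the joint distribution of its first $t$ answers does not depend on the rest of the sequence. We record a refusal as the answer $-\alpha$, which has error at least $\alpha$.

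A mechanism *answers $\mathcal Q$ within $\alpha$* if, on every database, its vector of errors has expected Euclidean norm below $\alpha$. This is the measure of [5], from which [7] obtains the exponent $2/3$. Accuracy on a single fixed database could not suffice, since a mechanism can hard-code those answers. Section 5.1 treats per-query error.

### 3.2 Desiderata

As in [7, Section 3.2], the utility $U_i$ of analyst $i$ is the number of her answers whose error is below $\alpha$. Let $\mathcal Q^i$ be her part of $\mathcal Q$.

**Definition 2 (Sharing Incentive [7, 8]).** $\mathcal M$ satisfies the sharing incentive on $\mathcal Q$ if, for every database and every analyst $i$,
$$\mathbb E[U_i(\mathcal M,\mathcal Q,\epsilon)]\ \ge\ \mathbb E[U_i(\mathcal M,\mathcal Q^i,s_i)].$$

### 3.3 Independent Mechanisms

Definition 2 compares a mechanism with itself, so its force depends on how well a lone analyst is served. The Laplace mechanism gives a baseline. Splitting a budget $b$ evenly over $\ell$ queries yields expected utility
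$$\ell\,(1-e^{-\alpha b/\ell})\ \ge\ \alpha b\Big(1-\frac{\alpha b}{2\ell}\Big).\tag{1}$$

**Definition 3 (Efficiency).** $\mathcal M$ is *$(\theta,\ell)$-efficient* if each analyst $i$, when she is alone and asks any $\ell$ distinct marginals, has expected utility at least $(1-\theta)\alpha s_i$ on every database.

Every mechanism is $(1,0)$-efficient. By (1), a mechanism that serves a lone analyst at least as well as the Laplace mechanism on $\ell=\lceil k\alpha\epsilon\rceil$ marginals is $(1/k,\ell)$-efficient. Efficiency is our quantitative replacement for a premise used inside the proof in [7]: that a later analyst's workload needs her whole share, and that $\mathcal M$ serves this workload when she is alone.

### 3.4 Problem Statement

The conclusion of [7, Theorem 6] is the following.

> **Query Limit.** There are shares and a sequence $\mathcal Q$ of length $O((\alpha\epsilon/k)^{2/3})$ such that, if $\mathcal M$ answers $\mathcal Q$ within $\alpha$, then $\mathcal M$ violates the sharing incentive on some sequence $\mathcal Q'$.

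It is asserted there for every online $\epsilon$-DP mechanism whenever $|x|\ge2k$ and $n$ is large. Our task is to find valid hypotheses and prove this conclusion.

## 4 Motivating Examples

Each of the following mechanisms is online and differentially private, and satisfies the sharing incentive on every sequence.

**Example 1 (dimension $2k$ is too small).** Let $|x|=2k$. Given total budget $b$, add independent $\mathrm{Lap}(2/b)$ noise to each cell once, and answer every query from the noisy histogram. Joining a collective only scales an analyst's errors down, so the sharing incentive holds.

With $b=\epsilon$, any $m$ counting queries have expected Euclidean error at most $4\sqrt{km}/\epsilon$. So every sequence shorter than $(\alpha\epsilon)^2/(16k)$ is answered within $\alpha$. This contradicts the Query Limit as $\alpha\epsilon\to\infty$.

**Example 2 (efficiency is needed in every dimension).** Fix $\theta\in(0,1]$ and assign budgets to queries as follows.

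- Each of the first $\ell_i=\lceil\alpha s_i/\theta\rceil$ queries of analyst $i$ receives $(1-\theta/2)s_i/\ell_i$.
- If several analysts are present, with total budget $b$, each of the first $T=\lfloor(\theta\alpha b/4)^{2/3}\rfloor$ queries of the sequence receives a further $\theta b/(2T)$.

Answer each query by the Laplace mechanism with its assigned budget, and refuse if it has none. No query receives less budget in a collective than it would alone, so the sharing incentive holds.

With $b=\epsilon$, every sequence of length at most $T$ has expected Euclidean error at most $\sqrt{2T}\cdot2T/(\theta\epsilon)<\alpha$. For constant $\theta$, this length has order $(\alpha\epsilon)^{2/3}$ whatever $k$ is. This contradicts the Query Limit for large $k$.

The argument in [7] also has a separate gap. It places the analysts on disjoint parts of the database and assumes that their costs add. But a changed record touches at most two parts, so every part can be given budget $\epsilon/2$ by parallel composition [6]. Our analysts instead ask about different attributes of the same people.

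## 5 Limitations in the Online Setting

We first prove the accounting rule. The query limit then follows by adding the cost of the first analyst's answers to the cost of what the others are owed.

**Lemma 1 (Cost of Accuracy).** *Let $A$ be an $\epsilon$-DP mechanism with outputs in $\mathbb R^d$. Let $X$ be uniform on the set of histograms over $\{0,1\}^d$ with $n$ records, and let $Z=A(X)-c(X)$. For all $a_1,\dots,a_d>0$,*
$$\sum_{j=1}^d\frac{\Pr[\,|Z_j|<a_j\,]}{a_j+2}\ \le\ \epsilon+\frac{4^d}{n}.$$

*Proof.* **Change one record.** Fix $v\in\{-1,1\}^d$, and let $r$ be the record with $r_j=1$ exactly when $v_j=1$. If $x_r\ge1$, form a neighbor $x'$ by flipping every bit of one copy of $r$. Then $c(x')=c(x)-v$, so for every measurable $S$, privacy gives
$$\Pr[A(x)-c(x)+v\in S]\ \le\ e^\epsilon\Pr[A(x')-c(x')\in S].$$
The map $x\mapsto x'$ is injective. Counting histograms gives $\Pr[X_r=0]=(2^d-1)/(n+2^d-1)\le2^d/n$. Averaging over $x$ therefore yields
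$$\Pr[Z+v\in S]\ \le\ e^\epsilon\Pr[Z\in S]+2^d/n.\tag{2}$$

**Sum over orthants.** Fix $t\in\mathbb R^d$. Let $S_v$ be the set of $z$ with $z_j\ge t_j$ when $v_j=1$ and $z_j<t_j$ when $v_j=-1$. These $2^d$ sets partition $\mathbb R^d$.

In coordinate $j$, the event $Z+v\in S_v$ requires $Z_j\ge t_j-1$ if $v_j=1$, and $Z_j<t_j+1$ if $v_j=-1$. At least one sign always qualifies, and both do when $|Z_j-t_j|<1$. Summing (2) over $v$, with $S=S_v$, gives
$$\mathbb E\prod_{j=1}^d\big(1+\mathbf 1[\,|Z_j-t_j|<1\,]\big)\ \le\ e^\epsilon+4^d/n.$$

**Average over $t$.** Draw each $t_j$ uniformly from $[-a_j-1,a_j+1]$, independently of everything else. If $|Z_j|<a_j$, then $|Z_j-t_j|<1$ with probability $1/(a_j+1)$. Hence
$$\mathbb E\prod_{j=1}^d\Big(1+\frac{\mathbf 1[\,|Z_j|<a_j\,]}{a_j+1}\Big)\ \le\ e^\epsilon+4^d/n\ \le\ e^{\epsilon+4^d/n}.$$
Take logarithms, apply Jensen's inequality, and use $\ln\big(1+\frac1{a+1}\big)\ge\frac1{a+2}$. ∎

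**Theorem 1 (Sharing Incentive Query Limit, corrected).** *Fix any shares. Let $\alpha\ge\max(k,\sqrt\epsilon)$ and $1/k\le\theta\le1$, and let $\ell\ge0$ be an integer. Put*
$$m=\big\lceil25(\theta\alpha\epsilon)^{2/3}\big\rceil,\qquad d=m+(k-1)\ell,$$
*and suppose $|x|\ge2^d$ and $n\ge k4^d/\epsilon$. There are a sequence $\mathcal Q$ of $m$ counting queries and a sequence $\mathcal Q'$ with the following property. Every online, $\epsilon$-DP, $(\theta,\ell)$-efficient mechanism that answers $\mathcal Q$ within $\alpha$ violates the sharing incentive on $\mathcal Q'$.*

*In particular, $\theta=1/k$ gives $|\mathcal Q|=\lceil25(\alpha\epsilon/k)^{2/3}\rceil$.*

*Proof.* In $\mathcal Q$, analyst 1 asks $c_1,\dots,c_m$. The sequence $\mathcal Q'$ starts with $\mathcal Q$ and continues with $c_{m+1},\dots,c_d$, of which each other analyst asks $\ell$.

Suppose that such a mechanism answers $\mathcal Q$ within $\alpha$ and satisfies the sharing incentive on $\mathcal Q'$. Apply Lemma 1 to its answers on $\mathcal Q'$, with $a_j=a:=2\alpha/\sqrt m$ for $j\le m$ and $a_j=\alpha$ for $j>m$.

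**The first analyst.** The mechanism is online, so its first $m$ answers are distributed as they are on $\mathcal Q$. By Cauchy–Schwarz, $\sum_{j\le m}\mathbb E|Z_j|\le\alpha\sqrt m$. Markov's inequality then gives $\sum_{j\le m}\Pr[|Z_j|<a]\ge m/2$.

Put $w=(\theta\alpha\epsilon)^{1/3}$. Since $m\ge25w^2$ and $w\le\alpha$, we have $a+2\le12\alpha/(5w)$. The first $m$ terms of the sum in Lemma 1 thus total at least
$$\frac{25w^2}{2}\cdot\frac{5w}{12\alpha}\ >\ 5\theta\epsilon.$$

**The other analysts.** By the sharing incentive and efficiency, each analyst $i\ge2$ has expected utility at least $(1-\theta)\alpha s_i$. Their shares sum to at least $(1-1/k)\epsilon$. Since $1/\alpha\le1/k\le\theta$, the remaining terms total at least
$$(1-\theta)\Big(1-\frac1k\Big)\frac{\alpha}{\alpha+2}\,\epsilon\ \ge\ \Big(1-\theta-\frac1k-\frac2\alpha\Big)\epsilon\ \ge\ (1-4\theta)\epsilon.$$

The whole sum exceeds $\epsilon+\theta\epsilon\ge\epsilon+4^d/n$, contradicting Lemma 1. ∎

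### 5.1 Utility and Trade-offs

**Tightness.** By (1), the mechanism of Example 2 gives a lone analyst expected utility at least $(1-\theta/2)^2\alpha s_i$ on any $\ell\ge\alpha\epsilon/\theta$ queries. It is therefore $(\theta,\ell)$-efficient. It also satisfies the sharing incentive and answers any $\lfloor(\theta\alpha\epsilon/4)^{2/3}\rfloor$ queries within $\alpha$. So Theorem 1 has the right order for every $\theta$, and a limit of order $(\alpha\epsilon/k)^{2/3}$ requires $\theta=O(1/k)$.

**Range of parameters.** For $\epsilon\le1$, the condition $\alpha\ge\max(k,\sqrt\epsilon)$ holds whenever $(\alpha\epsilon/k)^{2/3}\ge1$. For larger $\epsilon$ it excludes small thresholds, about which we make no claim. Example 1 shows that the dimension must grow with $\alpha\epsilon$, but we do not claim that our bounds on $|x|$ and $n$ are the smallest possible.

**Per-query error.** Suppose we require only that each answer to $\mathcal Q$ have expected absolute error below $\alpha$. Taking $a=2\alpha$ in the proof, the first analyst contributes at least $m/(4\alpha+4)\ge m/(6\alpha)$. Theorem 1 then holds with $m=\lceil31\theta\alpha\epsilon\rceil$. Example 2 with $T=\lfloor\theta\alpha b/4\rfloor$ matches this. Under that reading, the correct limit at $\theta=1/k$ has order $\alpha\epsilon/k$.

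## 6 Conclusion

The query limit of [7] fails for small universes and for mechanisms that waste a lone analyst's share. Once these cases are excluded, it follows from Lemma 1. The later analysts are owed answers that cost all but $O(\epsilon/k)$ of the budget, while answering $m$ marginals within $\alpha$ costs the first analyst on the order of $m^{3/2}/\alpha$.
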